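# How Many Cosines Does a Learned Translation Invariant Kernel Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of evaluating a support vector machine with a learned translation invariant kernel is governed by the number of cosines in the kernel. Ghiasi-Shirazi, Safabakhsh and Shamsi (2010) proved that $l+1$ cosines suffice for $l$ training samples. We study how far this number can be lowered. For exact maximization of the hard margin, $l-1$ cosines suffice. With the Gaussian stabilizer and any even $l\ge4$, that many can be necessary.

Our main result concerns nearly optimal kernels. Suppose that the data lie in a Euclidean unit ball of arbitrary dimension and that the radial stabilizer $G$ has a decay rate $b=\lim_{r\to\infty}-\log G(r)/(2r)$. Then the worst-case number of cosines at margin $\Delta$ is $\Delta^{-\kappa(b)+o(1)}$, up to a factor $\log l$. The function $\kappa$ is the inverse of the best constant in a dimension-free Schatten norm inequality for Fourier matrices. It equals $2$ exactly when $b=0$, and it equals $1$ exactly when $b\ge1$. For $0<b<1$ we obtain no closed form, but we give explicit bounds that agree to first order at the threshold $b=1$. The lower bound holds for classifiers with arbitrary frequencies and coefficients, even if they may misclassify a quarter of the training set.

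**Keywords:** kernel learning, translation invariant kernels, capacity control, lower bounds, Schatten norms, discrepancy

## 1. Introduction

A kernel classifier is trained once and evaluated many times, so the length of its expansion matters. When the kernel is learned, as in the framework of Lanckriet et al. (2004), this length also depends on how many basic kernels are selected. Micchelli and Pontil (2005) showed that, even among a continuum of basic kernels, an optimal combination needs only about as many as there are samples.

Ghiasi-Shirazi et al. (2010) considered translation invariant kernels, with high frequencies damped by a stabilizer $G$. They proved that some optimal kernel is a mixture of $m\le l+1$ cosines, and observed that the classifier can then be evaluated in $O(mn)$ operations in dimension $n$. In their experiments $m$ was usually far smaller than $l$. They introduced the stabilizer to control capacity, and named Gaussian and polynomial decay as candidates. We show that this choice also determines how many cosines are needed, and that the two candidates lie at opposite extremes.

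The standard dimension-free estimate comes from the sampling argument of Maurey (Pisier, 1981; Barron, 1993). It retains a constant fraction of a margin $\Delta$ with $O(\Delta^{-2}\log l)$ cosines. The same Monte Carlo rate underlies random Fourier features (Rahimi and Recht, 2007). Yen et al. (2014) and Bullins et al. (2018) gave algorithms that select the frequencies from the data. In a fixed dimension, Siegel and Xu (2022) obtained faster approximation rates for cosine networks, together with lower bounds, but the improvement in the exponent disappears as the dimension grows.

Another line of work replaces sampling by vector balancing. It has produced small coresets for kernel sums (Phillips and Tai, 2020; Karnin and Liberty, 2019) and, recently, for the real exponential kernel of attention (Liberty et al., 2026; Chen et al., 2026). Applied to cosines through the Taylor expansion of the exponential, this method gives the exponent $1$ when $b>1$. Interpolating with Maurey's estimate gives $2/(1+b)$ when $b<1$. We show that the first exponent and its threshold are optimal, whereas the second exponent is not. At $b=1/2$, for example, interpolation gives $4/3$ and the true exponent lies between $1.18$ and $1.20$. We know of no earlier determination of this dimension-free exponent or of its threshold.

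The paper is organized as follows. Section 2 fixes the setting. Section 3 treats exactly optimal kernels, for which the bound $l+1$ can be lowered by two and in general no further. Section 4 proves the Schatten norm inequality and defines $\kappa$. Section 5 constructs the hard training sets, and Section 6 proves the matching upper bound. Section 7 derives the consequences summarized in Table 1, and Section 8 concludes.

| Stabilizer $G(r)$ | Exponent of $1/\Delta$ |
|---|---|
| $\min(1,r^{-\beta})$, or $\exp(-\beta r^a)$ with $0<a<1$ | $2$ |
| $\exp(-\beta r)$ with $\beta<2R$ | $\kappa(\beta/2R)$, strictly between $1$ and $2$ |
| $\exp(-\beta r)$ with $\beta\ge2R$ | $1$ |
| $\exp(-\beta r^a)$ with $a>1$ | $1$ |

Table 1: Optimal exponents for data in a Euclidean ball of radius $R$, with $\beta>0$ fixed.

## 2. Stabilized Kernels and Their Margins

We write $j=\sqrt{-1}$ and let $e$ be the vector of ones. Vector norms are Euclidean unless marked, and logarithms are natural.

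A *stabilizer* is a continuous nonincreasing function $G:[0,\infty)\to[0,1]$ with $G(0)=1$ and $G(\infty)=0$. Put $w=\sqrt G$. The class $\mathcal K_G$ consists of the kernels

$$k(x,z)=\int_{\mathbb R^n}\cos\big(\gamma^T(x-z)\big)\,G(\|\gamma\|)\,d\mu(\gamma),$$

where $\mu$ is a probability measure. The kernel *has at most $m$ cosines* if $\mu$ can be taken to be supported on at most $m$ points. The *decay rate* of $G$, when the limit exists, is

$$b=\lim_{r\to\infty}\frac{-\log G(r)}{2r}\in[0,\infty].$$

Let $(x_1,y_1),\dots,(x_l,y_l)$ be a training set containing both labels $\pm1$. We define the margin $\Delta(k)\ge0$ through the criterion of Ghiasi-Shirazi et al. (2010):

$$4\Delta(k)^2=\min_{\alpha\in\mathcal A}\Big\{(1-\tau)\sum_{u,v}\alpha_u\alpha_vy_uy_vk(x_u,x_v)+\tau\alpha^T\alpha\Big\}.$$

Here $0\le\tau\le1$, and $\mathcal A=\{\alpha:0\le\alpha\le C,\ \alpha^Ty=0,\ \alpha^Te=2\}$ is assumed nonempty.

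Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space of $k$. The expression in braces is a squared Hilbert norm, so the minimax theorem gives

$$2\Delta(k)=\max_{\|f\|_k^2+\|\xi\|^2\le1}\ \min_{\alpha\in\mathcal A}\ \sum_u\alpha_u\big(\sqrt{1-\tau}\,y_uf(x_u)+\sqrt\tau\,\xi_u\big).\tag{1}$$

The *hard margin* is the case $\tau=0$, $C=\infty$, in which

$$2\Delta(k)=\max_{\|f\|_k\le1}\Big(\min_{y_u=1}f(x_u)-\max_{y_u=-1}f(x_u)\Big).\tag{2}$$

The functions with $\|f\|_k\le1$ are exactly those of the form

$$f(x)=\int w(\|\gamma\|)\,\Re\big(g(\gamma)e^{j\gamma^Tx}\big)\,d\mu(\gamma),\qquad\int|g|^2d\mu\le1.\tag{3}$$

We call a function $w(\|\gamma\|)\cos(\gamma^Tx+\phi)$ an *atom*.

**Lemma 1** *If $k\in\mathcal K_G$ and $\|f\|_k\le1$, then $f$ agrees on the training set with a finite convex combination of atoms. Conversely, a convex combination of $m$ atoms has norm at most $1$ for some kernel in $\mathcal K_G$ with at most $m$ cosines.*

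**Proof** In (3) we have $\int|g|\,d\mu\le1$, and the set of atoms is symmetric. So the vector $(f(x_u))_u$ is the mean of a probability distribution on the value vectors of atoms. In finite dimension, such a mean belongs to their convex hull. For the converse, let $\mu$ carry the convex weights and let $g$ carry the phases $e^{j\phi}$, averaged over repeated frequencies. ■

An *$m$-cosine classifier* is the sign of a function

$$a_0+\sum_{i=1}^ma_i\cos(\gamma_i^Tx+\phi_i)\tag{4}$$

with arbitrary real parameters. A zero value counts as an error. Every support vector machine whose kernel has at most $m$ cosines is of this form.

## 3. The Number of Cosines in an Exactly Optimal Kernel

We first show that exact optimality leaves almost no room for improvement.

**Theorem 2** *(a) For every stabilizer and every training set, some kernel maximizing the hard margin over $\mathcal K_G$ has at most $l-1$ cosines.*

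*(b) Let $G(r)=\exp(-\beta r^2)$ with $\beta>0$, and let $l\ge4$ be even. There is a training set of $l$ points in the unit disc for which no such maximizer has fewer than $l-1$ cosines.*

**Proof** (a) By Lemma 1, we must maximize the expression in parentheses in (2) over convex combinations of atoms. This expression is continuous, positively homogeneous, and unchanged by adding constants. We therefore work in $\mathbb R^l/\mathbb Re$, which has dimension $l-1$.

The image of the atoms is compact, because atoms tend to zero as $\|\gamma\|\to\infty$ and those with $\gamma=0$ have image zero. So the maximum is attained. If it is zero, every kernel is optimal. Otherwise homogeneity places a maximizer on the boundary of the convex hull. Carathéodory's theorem, applied in a supporting hyperplane, represents it with at most $l-1$ atoms.

(b) Let $N=l-1$, which is odd. Give the origin the label $+1$, and give the label $-1$ to the points

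$$x_u=\varepsilon\big(\cos(2\pi u/N),\ \sin(2\pi u/N)\big),\qquad u=1,\dots,N.$$

All limits below are for $\varepsilon\to0$ with $N$ fixed. Put

$$F(\gamma)=1-\frac1N\sum_ue^{j\gamma^Tx_u},\qquad\Lambda=\max_\gamma w(\|\gamma\|)|F(\gamma)|.$$

For $f$ as in (3),

$$f(0)-\frac1N\sum_uf(x_u)=\int w\,\Re(gF)\,d\mu\le\Lambda.$$

Equality holds exactly when $\mu$ is supported on maximizers of $w|F|$ and $g=\bar F/|F|$ almost everywhere. The uniform measure on the $N$ rotations of one maximizer makes $f(x_u)$ independent of $u$, and so attains $2\Delta=\Lambda$. Hence for every optimal kernel, the optimal $f$ in (2) satisfies these equality conditions and is constant on $x_1,\dots,x_N$.

We next locate the maximizers. Write $\gamma=r(\cos\theta,\sin\theta)$ and $t=\varepsilon r$. We have $|F|\le t^2/2$ and $F=t^2/4+O(t^3)$. Thus the radii of all maximizers tend to $\sqrt{2/\beta}$, the unique maximizer of $r^2w(r)$.

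The Jacobi–Anger expansion in Bessel functions gives

$$F=1-J_0(t)-2\sum_{h\ge1}j^{hN}J_{hN}(t)\cos(hN\theta).$$

Put $v=\cos^2N\theta$. For even $h$, $\cos(hN\theta)$ is a polynomial in $v$. For odd $h$, it is $\cos N\theta$ times a polynomial in $v$. These polynomials and their first derivatives are bounded on $[0,1]$ by a fixed power of $h$. Since $|J_q(t)|\le(t/2)^q/q!$, we get

$$|F|^2=\big(1-J_0(t)+O(t^{2N})\big)^2+4v\big(J_N(t)+O(t^{3N})\big)^2,$$

where the remainders keep their orders after differentiation in $v$. Therefore

$$\partial_v|F|^2=4J_N(t)^2+O(t^{2N+2})>0$$

for small $t>0$, and every maximizer has $v=1$. Replacing $\gamma$ by $-\gamma$ does not change the kernel, and $N$ is odd. We may thus assume that $\theta\in(2\pi/N)\mathbb Z$ on the support of $\mu$.

It remains to show that all $N$ directions occur. Let $h\in\{2,4,\dots,N-1\}$. The $h$th discrete Fourier coefficient of the constant sequence $f(x_u)$ vanishes. By the Jacobi–Anger expansion, this says that

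$$\int w(r)A_h(t)e^{jh\theta}\,d\mu=0,\qquad A_h(t)=\sum_{q\equiv h\ (\mathrm{mod}\ N)}\Re\big(g\,j^{|q|}\big)J_{|q|}(t).\tag{5}$$

On the support of $\mu$, the decomposition of $g$ into real and imaginary parts is

$$g=(1+o(1))+8j^NJ_N(t)\,t^{-2}(1+o(1)).$$

The term $q=h$ of $A_h$ is $(1+o(1))j^hJ_h(t)$. The term $q=h-N$ is $O(t^{2N-2-h})$, which is negligible unless $h=N-1$. In that case it equals $-(2/N+o(1))j^hJ_h(t)$. All other terms sum to $O(t^{N+1})$. As $N\ge3$, the quantity $w(r)A_h(t)/\varepsilon^h$ tends to a nonzero constant, uniformly over the maximizers.

By (5), $\int e^{jh\theta}d\mu\to0$, uniformly over optimal kernels. The numbers $\pm h$ cover all nonzero residues modulo $N$. Hence the mass of each of the $N$ directions tends to $1/N$, and is positive when $\varepsilon$ is small. ■

In the rest of the paper we allow a small loss of margin.

## 4. Schatten Norms of Fourier Matrices

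The Schatten norm $\|T\|_p$ is the $\ell_p$ norm of the singular values of $T$. A *Fourier matrix of bandwidth $\rho>0$* is a finite matrix

$$T_{ui}=\sqrt{\nu_u\mu_i}\;e^{j\gamma_i^Tx_u},$$

where $\nu$ and $\mu$ are probability vectors, $\|x_u\|\le1$ and $\|\gamma_i\|\le\rho$. The dimension and the numbers of rows and columns are arbitrary. Note that $\|T\|_2=1$.

For $1\le p\le2$, let $c_p$ be the least constant such that

$$\|T\|_p\le e^{c_p\rho}\tag{6}$$

for all $\rho>0$ and all Fourier matrices of bandwidth $\rho$.

### 4.1 A Dimension-free Inequality

Define

$$\psi_p(s)=\frac1p\log(\cos^ps+\sin^ps),\qquad0<s\le\pi/4.$$

The next theorem places $c_p$ between the largest average slope and the largest slope of $\psi_p$. Its proof differentiates the singular values along a flow. This idea comes from the study of entangling rates in quantum information (Dür et al., 2001; Childs et al., 2003). Kim and Kuwahara (2025) give related rate bounds for Rényi entropies.

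**Theorem 3** *For $1\le p\le2$,*

$$\sup_s\frac{\psi_p(s)}s\ \le\ c_p\ \le\ M_p:=\sup_s\psi_p'(s)=\sup_{0<z\le1}\frac{z^{p-1}-z}{1+z^p}.$$

**Proof** The two expressions for $M_p$ agree under the substitution $z=\tan s$.

For the lower bound, take the points $\pm1$ and the frequencies $\pm s$ on the line, with uniform weights. The resulting matrix

$$T_s=\frac12\begin{pmatrix}e^{js}&e^{-js}\\e^{-js}&e^{js}\end{pmatrix}\tag{7}$$

has bandwidth $s$ and singular values $\cos s$ and $\sin s$.

For the upper bound, first let $p>1$. By adding rows or columns of weight zero, we may assume that $T$ is square. Put

$$T(t)_{ui}=\sqrt{\nu_u\mu_i}\,e^{jt\gamma_i^Tx_u},\qquad0\le t\le1.$$

Let $X_a$ and $\Gamma_a$ be the diagonal matrices of the $a$th coordinates of the points and of the frequencies. Then

$$T'(t)=j\sum_aX_aT(t)\Gamma_a,\qquad\sum_aX_a^2\preceq I,\qquad\sum_a\Gamma_a^2\preceq\rho^2I.$$

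Fix $t$ and a singular value decomposition $T(t)=U\Sigma V^*$, with $\Sigma=\operatorname{diag}(\sigma_u)$. The matrices $P_a=U^*X_aU$ and $Q_a=V^*\Gamma_aV$ are Hermitian. Therefore the numbers

$$W_{uv}=\Im\sum_a(P_a)_{uv}(Q_a)_{vu}$$

satisfy $W_{vu}=-W_{uv}$. By the Cauchy–Schwarz inequality,

$$\sum_v|W_{uv}|\le\Big(\sum_a(P_a^2)_{uu}\Big)^{1/2}\Big(\sum_a(Q_a^2)_{uu}\Big)^{1/2}\le\rho.$$

For $p>1$ the function $\|\cdot\|_p^p$ is differentiable, with gradient $pU\Sigma^{p-1}V^*$ (Lewis, 1995). Hence

$$\begin{aligned}\frac d{dt}\|T(t)\|_p^p&=p\,\Re\operatorname{tr}\big(\Sigma^{p-1}U^*T'(t)V\big)=-p\sum_{u,v}\sigma_u^{p-1}\sigma_vW_{uv}\\&=-\frac p2\sum_{u,v}\big(\sigma_u^{p-1}\sigma_v-\sigma_v^{p-1}\sigma_u\big)W_{uv}\\&\le\frac p2M_p\sum_{u,v}(\sigma_u^p+\sigma_v^p)|W_{uv}|\ \le\ pM_p\rho\,\|T(t)\|_p^p.\end{aligned}$$

The first inequality is the definition of $M_p$, with $z$ the ratio of the smaller singular value to the larger. Since $\|T(0)\|_p=1$, integration gives $\|T\|_p\le e^{M_p\rho}$.

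Finally, $M_p\le1=M_1$, so the case $p=1$ follows by letting $p\downarrow1$. ■

### 4.2 The Exponent

**Proposition 4** *The map $p\mapsto c_p$ is a continuous, strictly decreasing bijection from $[1,2]$ onto $[0,1]$. Moreover,*

$$c_{1+\varepsilon}=1-\varepsilon\log(1/\varepsilon)+O(\varepsilon)\qquad(\varepsilon\downarrow0).$$

**Proof** Theorem 3 gives $c_2=0$ and $c_p>0$ for $p<2$. It also gives $c_1=1$, because $\psi_1(s)/s\to1$ as $s\to0$.

By Hölder's inequality, $\log\|T\|_p$ is convex in $1/p$. So $c_p$, as a function of $1/p\in[1/2,1]$, is a finite supremum of continuous convex functions. It is therefore convex and lower semicontinuous, and hence continuous on this interval. A convex function that vanishes at the left endpoint and is positive elsewhere is strictly increasing. This proves the first assertion.

For the second, we have

$$M_{1+\varepsilon}\le\max_{0<z\le1}(z^\varepsilon-z)=(1-\varepsilon)\varepsilon^{\varepsilon/(1-\varepsilon)},\qquad\frac{\psi_{1+\varepsilon}(\varepsilon)}\varepsilon=\varepsilon^\varepsilon+O(\varepsilon).$$

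Both right-hand sides equal $1-\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. ■

For $0\le b\le1$, we define $\kappa(b)$ to be the unique $p\in[1,2]$ with $c_p=b$. For $b>1$, we put $\kappa(b)=1$.

## 5. Training Sets That Need Many Cosines

In this section we turn a Fourier matrix with a large Schatten norm into a hard training set. Its singular values guarantee that many labelings have a large margin, while short cosine expansions can fit only a few labelings.

### 5.1 Many Labelings Have a Large Margin

The first lemma uses the classical choice of vectors spanning a maximal volume.

**Lemma 5** *Let $k$ be a real positive semi-definite kernel on a finite set with probability weights $\nu_u$. Suppose that the matrix $(\sqrt{\nu_u\nu_v}\,k(x_u,x_v))$ has $N$ eigenvalues that are at least $\lambda>0$. Then there are $l=\lceil N/2\rceil$ distinct points on which at least half of all labelings are interpolated by functions with $\|f\|_k^2\le2/\lambda$.*

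**Proof** Let $\Phi$ be the feature map. The operator $\sum_u\nu_u\Phi(x_u)\otimes\Phi(x_u)$ has the same nonzero eigenvalues as the given matrix. Hence every subspace $E$ of dimension at most $l-1$ satisfies

$$\sum_u\nu_u\operatorname{dist}(\Phi(x_u),E)^2\ge(N-l+1)\lambda\ge l\lambda.\tag{8}$$

Choose $l$ points whose kernel matrix $K$ has the largest determinant. Repeated use of (8) shows that this determinant is positive. By maximality, each chosen feature vector is as far as possible from the span of the others. Its squared distance from that span is $1/(K^{-1})_{uu}$, which is thus at least $l\lambda$. So $\operatorname{tr}K^{-1}\le1/\lambda$.

The smallest squared norm of an interpolant of $y$ is $y^TK^{-1}y$. Its average over $y\in\{\pm1\}^l$ is $\operatorname{tr}K^{-1}$, and Markov's inequality completes the proof. ■

### 5.2 Few Labelings Have a Short Expansion

Cosines with unrestricted frequencies have infinite VC-dimension. On a product set, however, their sign patterns can be counted in the manner of Goldberg and Jerrum (1995). We use the theorem of Warren (1968): if $l\ge v$, then $l$ real polynomials of degree at most $d$ in $v$ variables have at most $(4\mathrm edl/v)^v$ sign patterns without zeros, where $\mathrm e=\exp(1)$.

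**Lemma 6** *Let $S\subset\mathbb R^n$ have at most $q$ elements, and fix $l\ge2$ points of $S^d\subset\mathbb R^{nd}$. Suppose that*

$$1\le m\le\frac l{100\,qd\log(dl)}.\tag{9}$$

*Then fewer than half of the labelings of these points can be fitted by an $m$-cosine classifier with at most $l/4$ errors.*

**Proof** Condition (9) forces $l>100$. For $x=(x^{(1)},\dots,x^{(d)})\in S^d$, each cosine term of (4) can be written as

$$\Re\prod_{t=1}^dz_t(x^{(t)})$$

with functions $z_t:S\to\mathbb C$. So the value of (4) at each point is a polynomial of degree at most $d$ in $v\le2qdm+1\le3qdm$ real parameters.

A small change of $a_0$ removes zero values without creating errors. By Warren's theorem, or trivially if $l<v$, the number of resulting sign patterns is at most

$$(4\mathrm edl)^v\le\exp\big(6qdm\log(dl)\big)\le\exp(0.06\,l).$$

By the entropy bound for Hamming balls, each pattern is within distance $l/4$ of at most $\exp(0.57\,l)$ labelings. Finally, $\exp(0.63\,l)<2^{l-1}$ for $l>100$. ■

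### 5.3 The Construction

**Proposition 7** *Let $T$ be a Fourier matrix of bandwidth $\rho$ with $q$ rows, whose points lie in $\mathbb R^n$. Suppose that $T^{\otimes d}$ has $N$ singular values that are at least $\sigma>0$, and that $w(d\rho)>0$. Let $l=\lceil N/2\rceil\ge2$ and let $m$ satisfy (9). Then there is a training set of $l$ points in the unit ball of $\mathbb R^{nd}$ such that:*

1. *some kernel in $\mathcal K_G$ has hard margin at least $\frac12w(d\rho)\sigma$;*
2. *every $m$-cosine classifier makes more than $l/4$ errors.*

**Proof** Take the points $(x_{u_1},\dots,x_{u_d})/\sqrt d$ and the frequencies $\sqrt d\,(\gamma_{i_1},\dots,\gamma_{i_d})$, with product weights. Their Fourier matrix is $Y=T^{\otimes d}$, and it has bandwidth $d\rho$.

Let $k\in\mathcal K_G$ be the kernel given by these weighted frequencies. Let $D$ be the diagonal matrix of the values of $G$ at their norms. The weighted kernel matrix of $k$ is the entrywise real part of $YDY^*$. The complex conjugate of a positive semi-definite matrix is positive semi-definite, so

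$$\Re(YDY^*)\succeq\tfrac12YDY^*\succeq\tfrac12G(d\rho)YY^*.$$

Lemma 5 therefore applies with $\lambda=\frac12G(d\rho)\sigma^2$. By Lemma 6, one of the labelings that it provides has property 2. This labeling contains both classes, since constant labelings are fitted by $a_0$ alone. By (2), its margin is at least $\sqrt{\lambda/2}=\frac12w(d\rho)\sigma$. ■

**Theorem 8** *Let $G$ have decay rate $b$, and let $0<p<\kappa(b)$. For a sequence of values $\Delta\to0$, there are training sets in Euclidean unit balls such that:*

1. *$l\le\Delta^{-2}$;*
2. *some kernel in $\mathcal K_G$ has hard margin at least $\Delta$;*
3. *every $m$-cosine classifier with $m\le\Delta^{-p}$ makes more than $l/4$ errors.*

*If $b<1$, the dimension can be taken to be $O(\log(1/\Delta))$.*

**Proof** First let $b<1$. Then $\kappa(b)>1$, so we may assume that $p\ge1$. Since $c_p>b$, there are $\eta>0$ and a Fourier matrix $T$, of some bandwidth $\rho$ and with $q$ rows, such that

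$$\|T\|_p\ge e^{(b+3\eta)\rho}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T^{\otimes d}$. There are at most $q^d$ of them, and their $p$th powers sum to $\|T\|_p^{pd}$. Comparison with the harmonic series gives an index $N\le q^d$ with

$$N\sigma_N^p\ge\frac{\|T\|_p^{pd}}{1+d\log q}.$$

For large $d$ we have $w(d\rho)\ge e^{-(b+\eta)d\rho}$, and consequently

$$\tfrac12w(d\rho)\sigma_N\ge N^{-1/p}e^{\eta\rho d}=:\Delta.$$

Since $\|T^{\otimes d}\|_2=1$, we have $\Delta\le\sigma_N\le N^{-1/2}$. This gives $l\le N\le\Delta^{-2}$. From $\Delta\le1$ we also get $N\ge e^{\eta\rho d}$. Hence $\Delta\to0$ and $d=O(\log(1/\Delta))$.

As $\log N\le d\log q$, the right-hand side of (9) is at least a constant times

$$N/d^2=\Delta^{-p}e^{p\eta\rho d}/d^2.$$

It therefore exceeds $\Delta^{-p}$ for large $d$, and Proposition 7 applies.

Now let $b\ge1$, so that $p<1$. Fix $r>0$ with $G(r)>0$ and an integer $h$ with $h(1-p)>1$. Use the matrix (7) with $s=r/d$. Its $d$th tensor power has $N=\binom dh$ singular values equal to

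$$\sigma=\cos^{d-h}s\,\sin^hs=\Theta(d^{-h}).$$

Put $\Delta=\frac12w(r)\sigma$. As before, $l\le\Delta^{-2}$. The right-hand side of (9) has order $d^{h-1}/\log d$, which exceeds $\Delta^{-p}=\Theta(d^{hp})$ for large $d$. Proposition 7 applies again. ■

## 6. Removing Cosines While Keeping the Margin

We now show that the exponent of Theorem 8 cannot be raised. We use the repeated halving that is standard for coresets, and the new ingredient is (6) for $1<p<2$.

For a real matrix $A$, let $\|A\|_{\rm f}$ be its factorization norm, usually called $\gamma_2$. It is the least value of $\max_u\|a_u\|\cdot\max_i\|v_i\|$ over all representations $A_{ui}=a_u^Tv_i$. We need two known facts. The first is the dual formula (Lee et al., 2008)

$$\|A\|_{\rm f}=\max_{\nu,\mu}\big\|\big(\sqrt{\nu_u\mu_i}\,A_{ui}\big)\big\|_1,\tag{10}$$

where $\nu$ and $\mu$ range over probability vectors.

The second is the theorem of Banaszczyk (1998). Vectors of norm at most $1$ have a signed sum in $5K$ whenever $K$ is a closed convex set of standard Gaussian measure at least $1/2$. Taking $K$ to be an intersection of slabs gives its usual consequence (see Matoušek et al., 2020): if $A$ has $l'$ rows, there is a sign vector $\chi$ with

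$$\|A\chi\|_\infty\le5\sqrt{2\log(4l')}\;\|A\|_{\rm f}.\tag{11}$$

Put $B_2=1$, and for $1\le p<2$ put

$$B_p=\sum_{r=0}^\infty w(r)e^{c_p(r+1)}.$$

Then $B_p\ge1$, and $B_p$ is finite whenever $G$ has a decay rate $b>c_p$.

**Lemma 9** *Let the columns of $A$ be the values of at most $h$ atoms at finitely many points of the unit ball. Then $\|A\|_{\rm f}\le B_ph^{1-1/p}$ for $1\le p\le2$.*

**Proof** Let $\tilde A$ be one of the weighted matrices in (10). Since $|A_{ui}|\le1$, we have $\|\tilde A\|_2\le1$.

For $p<2$, group the columns by the integer $r$ with $r\le\|\gamma_i\|<r+1$. Each group is obtained from a Fourier matrix of bandwidth $r+1$ by multiplying its columns by numbers of modulus at most $w(r)$ and taking real parts. Taking real parts does not increase a Schatten norm. So (6) and the triangle inequality give $\|\tilde A\|_p\le B_p$.

Finally, $\tilde A$ has rank at most $h$, so $\|\tilde A\|_1\le h^{1-1/p}\|\tilde A\|_p$. ■

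**Theorem 10** *Let $1\le p\le2$ with $B_p<\infty$, and let $0<\delta\le1$. Fix $C$, $\tau$, and a training set of $l$ points in a Euclidean unit ball of any dimension. For every $k\in\mathcal K_G$ there is $k'\in\mathcal K_G$ with $\Delta(k')\ge\Delta(k)-\delta$ and with at most*

$$m=\big(900\,B_p\sqrt{\log l}\,/\,\delta\big)^p$$

*cosines.*

**Proof** Consider a convex combination of $h>m$ atoms with weights $\mu_i$. Select the $\lceil h/2\rceil$ smallest weights, each of which is at most $2/h$. Form the matrix of the values of the selected atoms on the training set. Append a row of ones, and multiply column $i$ by $\mu_i$. By Lemma 9, the resulting matrix $A$ satisfies

$$\|A\|_{\rm f}\le\frac2h\big(B_ph^{1-1/p}+1\big)\le4B_ph^{-1/p}.$$

Since $\log(4l+4)\le4\log l$ for $l\ge2$, (11) provides signs with

$$\|A\chi\|_\infty\le\eta_h:=60B_p\sqrt{\log l}\;h^{-1/p}<1.$$

After replacing $\chi$ by $-\chi$ if necessary, at least half of the signs are negative. Replace each selected weight by $\mu_i(1+\chi_i)$. At most $3h/4$ atoms remain. The total weight and each function value on the training set change by at most $\eta_h$. Atoms are bounded by $1$, so normalizing the weights changes each value by at most a further $\eta_h$.

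Repeat this step until at most $m$ atoms remain. The total change at each training point is at most

$$120B_p\sqrt{\log l}\;m^{-1/p}\sum_{i\ge0}(3/4)^{i/2}\le\delta.$$

Now let $(f,\xi)$ attain the maximum in (1) for $k$. If $f=0$, any $k'$ with one cosine will do. Otherwise apply Lemma 1 and the procedure above to $f/\|f\|_k$, and scale back. We obtain a kernel $k'$ with at most $m$ cosines and a function $f'$ such that

$$\|f'\|_{k'}\le\|f\|_k,\qquad\max_u|f'(x_u)-f(x_u)|\le\delta.$$

The pair $(f',\xi)$ is feasible in (1) for $k'$. Since $\alpha^Te=2$, it shows that $2\Delta(k')\ge2\Delta(k)-2\delta$. ■

## 7. The Effect of the Stabilizer at Run-time

We can now state the main result. Call $p>0$ *admissible* for $G$ if there is a constant $L$ with the following property. For every training set in a Euclidean unit ball of any dimension whose optimal hard margin over $\mathcal K_G$ is $\Delta^*>0$, some kernel in $\mathcal K_G$ with at most $L(\Delta^*)^{-p}\log l$ cosines has hard margin at least $\Delta^*/2$.

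**Theorem 11** *If $G$ has decay rate $b$, the infimum of the admissible exponents is $\kappa(b)$. The infimum is the same if one asks only for a classifier of the form (4) with at most $l/4$ training errors. Moreover, $\kappa(b)=2$ if and only if $b=0$, and $\kappa(b)=1$ if and only if $b\ge1$. Near the threshold,*

$$\kappa(b)-1\sim\frac{1-b}{\log\frac1{1-b}}\qquad(b\uparrow1).$$

**Proof** If $\kappa(b)<p<2$, then $c_p<b$ and $B_p$ is finite. Also $B_2=1$. Theorem 10 with $\delta=\Delta^*/2$ shows that these exponents are admissible, and the resulting classifier has no training errors.

If $p<\kappa(b)$, apply Theorem 8 with an exponent $p'\in(p,\kappa(b))$. Its training sets satisfy

$$L(\Delta^*)^{-p}\log l\le2L\Delta^{-p}\log(1/\Delta)\le\Delta^{-p'}$$

for small $\Delta$. So even the weaker requirement fails. The remaining assertions follow from Proposition 4. ■

For data in a ball of radius $R$, rescaling replaces $b$ by $b/R$. This gives Table 1. Three cases deserve comment.

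**Gaussian stabilizer.** Here $B_1$ is finite. So $O(\sqrt{\log l}/(\varepsilon\Delta^*))$ cosines retain a fraction $1-\varepsilon$ of the optimal margin, with a constant depending only on $\beta$ and $R$. No smaller power of $1/\Delta^*$ is possible.

**Polynomial stabilizer.** Let $G(r)=\min(1,r^{-\beta})$. Apply Proposition 7 to the matrix (7) with $s=\pi/4$, $N=2^d$ and $\sigma=2^{-d/2}$. This gives training sets with margin at least $\Delta=\Theta(d^{-\beta/2}2^{-d/2})$ that require

$$\Omega\big(l/\log^2l\big)=\Omega\big(\Delta^{-2}/\log^{\beta+2}(1/\Delta)\big)$$

cosines. On these sets, both the bound $l+1$ and Maurey's bound are tight up to logarithmic factors.

**Exponential stabilizer.** For $G(r)=e^{-\beta r}$, the exponent reaches $1$ exactly when $\beta$ reaches the diameter of the ball. Below this threshold, the two bounds of Theorem 3 are close. Evaluating them numerically gives

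$$1.42\le\kappa(1/4)\le1.47,\qquad1.18\le\kappa(1/2)\le1.20.$$

The lower bound also limits training. Algorithm 1 of Ghiasi-Shirazi et al. (2010) starts with no frequencies and adds at most a prescribed number $T_3$ in each iteration. On the sets of Theorem 8, it needs more than $\Delta^{-p}/T_3$ iterations before its cosine classifier labels three quarters of the samples correctly. This holds however well the global search and the local adaptation are performed.

## 8. Conclusions

We studied how short the cosine expansion of a learned translation invariant kernel can be. For the exact hard margin optimum, the bound $l+1$ improves to $l-1$, which is attained for the Gaussian stabilizer and every even $l\ge4$. For nearly optimal kernels on bounded data, the optimal dimension-free exponent of the margin depends only on the decay rate of the stabilizer. It falls continuously from $2$ to $1$ and reaches $1$ at a finite threshold. Allowing arbitrary frequencies, arbitrary coefficients and errors on a quarter of the samples does not lower it.

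Two questions remain open. The first is to find a closed form for $c_p$ when $1<p<2$, which would make $\kappa$ explicit below the threshold. The second is to determine the exponent when the stabilizer is a function of the $L_1$ norm of the frequency.
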